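# Impulsive solutions and an exact multiplier rule for time-invariant linear-quadratic optimal control problems with joint control and state constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** A convex quadratic program with a finite value has a solution and a multiplier, whatever its matrices. We study how much of this survives for continuous-time convex linear-quadratic (LQ) control with constant data and mixed polyhedral or conic constraints. We first show that, for all but finitely many horizons, a feasible system has a smooth strictly feasible trajectory from some initial state, once its implicit equalities are eliminated. Applying this to the reduced problem and its dual gives two results, again for all but finitely many horizons and with no condition on the matrices. An optimal trajectory satisfies the normal Pontryagin principle, with a measure multiplier, if and only if the value is subdifferentiable in the initial state. The optimality system has an impulsive solution attaining the infimum whenever the initial state and the linear terminal cost lie in the relative interiors of their natural domains. Impulsive solutions are not required to respect constraints that never carry a multiplier. For the singular regulator with polyhedral constraints and no linear or terminal cost, we prove a corresponding existence theorem on every finite or infinite horizon, for initial states interior to the domain of the value function. Examples show that the exceptions in the general theorems cannot be removed.

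**Keywords:** linear-quadratic optimal control; differential variational inequalities; Frank–Wolfe theorem; singular control; facial reduction

## 1. Introduction

Convex quadratic programming rests on two unconditional facts. A finite infimum is attained, by the theorem of Frank and Wolfe [5], and every minimizer has a Karush–Kuhn–Tucker multiplier. Han, Camlibel, Pang and Heemels [7] sought a counterpart of this theory for the continuous-time LQ problem with mixed polyhedral constraints. They solved the Pontryagin conditions, written as a differential affine variational inequality (DAVI), under three substantive assumptions. These are the existence of a continuous feasible control, a primal condition (D) that excludes impulses, and a dual condition (E) that excludes controllable pure state constraints. They asked whether weaker conditions would give the same regularity, and expected that relaxing (D) and (E) would require measures and distributions.

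We show that (E) cannot be weakened if the DAVI is to have an ordinary solution for all data. We then develop a theory for constant data that uses none of the three assumptions. Its conclusion is that, apart from finitely many horizons and after a reduction of the constraints, the obstructions to existence and to the Pontryagin principle are finite-dimensional. They lie on the relative boundaries of two convex subsets of $\mathbb R^n$.

The reason is time invariance. Duality in function spaces usually needs a trajectory that satisfies the constraints strictly at all times. One might expect some constraint to be forced to be active on a complicated part of the time interval. We prove that, when the end states are free and the horizon is not exceptional, this never happens: each constraint is either active identically or can be made inactive throughout. The same holds for the dual system. The argument applies to constraints given by any closed convex cone, so it also covers semidefinite constraints and general time-invariant convex running costs.

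Section 2 reviews related work. Section 3 states the problem and discusses (E), and Section 4 collects three lemmas. Section 5 proves the strict feasibility theorem. The main results are stated in Section 6, and their proof is completed in Section 7. Section 8 treats the singular regulator, and Section 9 gives the examples.

## 2. Literature review and summary of contributions

The duality theory of convex control problems with state constraints is due to Rockafellar, who introduced costates of bounded variation [16] and then allowed both arcs to have bounded variation [17]; see also [14]. Rockafellar and Wolenski [18] described the subgradients of the value function by Hamiltonian trajectories, under growth conditions that exclude state constraints and impulses. Hermosilla and Wolenski [11] extended this description to arcs of bounded variation, and theirs is the closest precedent for Theorem 6.1. These works make hypotheses that ensure interiority or closedness in function space. In continuous linear programming, strong duality has likewise been obtained under algebraic conditions [6] or Slater-type conditions [19]. Recent papers on nonregular mixed constraints give nondegeneracy conditions [1] and new constraint qualifications [13]. Calmness is a classical route to normal multipliers [4], but with state constraints it ordinarily involves perturbing those constraints. Our criterion perturbs only the initial state.

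Unconstrained singular LQ problems were solved with distributional controls by Hautus and Silverman [8] and by Willems, Kitapçi and Silverman [22]. Derivatives of impulses occur there, so arcs of bounded variation do not suffice. Nonnegative controls are studied in [10], and distributional multipliers for state constraints in [3].

We borrow three tools: facial reduction from Borwein and Wolkowicz [2], the structure algorithm from Silverman [20] (see also [8]), and the ordering of rational functions at infinity, which Heemels, Schumacher and Weiland [9] used for complementarity systems. Given strict feasibility, the construction of a multiplier in Proposition 7.1 is standard.

Our contributions are as follows. The first three concern constant data.

- For all but finitely many horizons, a single face of the constraint cone, independent of time, yields strict feasibility with free end states (Theorem 5.1).
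- For the problem so reduced, and all but finitely many horizons, we characterize the boundary values for which the DAVI has a generalized solution, provided the two-point value is nowhere $-\infty$ (Theorem 6.1). This gives an exact multiplier rule, and a Frank–Wolfe theorem for boundary data in the relative interiors of their domains (Theorem 6.2). Generalized solutions may be impulsive, and constraints that never carry a multiplier are omitted.
- For the polyhedral singular regulator and interior initial states, we prove existence on every horizon. The constraints to be omitted are found by linear programming over the rational functions (Theorem 8.1).
- Condition (E) is necessary for the solvability result of [7] to hold for all data (Proposition 3.1).

## 3. The LQ optimal control problem

Let $K\subseteq\mathbb R^\ell$ be a closed convex cone with dual cone $K^*$. A *trajectory* consists of an absolutely continuous $x$ with values in $\mathbb R^n$ and an integrable $u$ with values in $\mathbb R^m$ such that $\dot x=Ax+Bu+r$. Its *slack* and *output* are
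$$w\triangleq Cx+Du+f,\qquad y\triangleq Mx+Nu.$$
It is *feasible* if $w(t)\in K$ almost everywhere. This word does not refer to any initial condition. The problem is to
$$\text{minimize}\quad J(x,u)+g(x(T))\quad\text{over feasible trajectories on }[0,T]\text{ with }x(0)=\xi, \tag{1}$$
where
$$J(x,u)\triangleq\int_0^T\Big(p^{\mathrm T}x+q^{\mathrm T}u+\tfrac12|y|^2\Big)dt,\qquad g(b)\triangleq c^{\mathrm T}b+\tfrac12b^{\mathrm T}Sb,$$
and $S$ is symmetric positive semidefinite. Every convex quadratic running cost has this form. The problem of [7] has $K=\mathbb R^\ell_+$. Any closed proper convex running cost can also be represented, by adding one control and constraining it through the closed cone over the epigraph.

The infimum in (1) is denoted $v(\xi,c)$. It is convex in $\xi$ and concave in $c$. Put
$$X\triangleq\{\xi: v(\xi,c)<+\infty\},\qquad Y(\xi)\triangleq\{c: v(\xi,c)>-\infty\}.$$
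Both sets are convex, and $X$ does not depend on $c$. We also use the convex *two-point value*
$$\Theta(a,b)\triangleq\inf\{J(x,u): (x,u)\text{ feasible},\ x(0)=a,\ x(T)=b\}.$$

### 3.1 Model assumptions

Except in Section 3.2, all data are constant in time. No further assumption is made on them. Smooth means $C^\infty$ up to the ends of the interval, and $\|\cdot\|$ is the $L^2$ norm. The notation ri, cl, dom and $\partial$ follows [15].

For comparison, [7] allows Lipschitz $p,q,r$ and, with $R=N^{\mathrm T}N$, assumes:

- **(C)** some continuous control is feasible from $\xi$;
- **(D)** $Ru=0$ and $Du\ge0$ imply $u=0$;
- **(E)** $D^{\mathrm T}\mu=0$ and $\mu\ge0$ imply $\mu^{\mathrm T}CA^iB=0$ for all $i\ge0$.

Its conclusion is that there are a trajectory from $\xi$, an absolutely continuous $\lambda$ and an integrable $\mu$ that solve the DAVI
$$\begin{gathered}\dot\lambda=-A^{\mathrm T}\lambda-M^{\mathrm T}y-p+C^{\mathrm T}\mu,\qquad 0=B^{\mathrm T}\lambda+N^{\mathrm T}y+q-D^{\mathrm T}\mu,\\ 0\le\mu\perp w\ge0,\qquad \lambda(T)=c+Sx(T).\end{gathered}\tag{2}$$

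### 3.2 On condition (E)

**Proposition 3.1.** *Let $K=\mathbb R^\ell_+$ and $T>0$, and suppose $(A,B,C,D)$ violates (E). Then the remaining data can be chosen, with $R=I$ and with $q,r$ affine in $t$, so that (C) and (D) hold and (2) has no solution.*

*Proof.* Some extreme ray $\bar\mu$ of the cone $\{\mu\ge0:D^{\mathrm T}\mu=0\}$ violates (E). Scale it so that its entries sum to one, let $\alpha$ be its support, and put $c\triangleq C^{\mathrm T}\bar\mu$. Then $B^{\mathrm T}e^{A^{\mathrm T}t}c\not\equiv0$. By extremality, the range of $D_{\alpha\bullet}$ is the orthogonal complement of $\bar\mu_\alpha$. Choose $\bar x$ with $c^{\mathrm T}\bar x=1$. There is then a $\bar u$ with $(C\bar x+D\bar u)_i=1$ for all $i\in\alpha$.

Let $(\hat x,\hat u)\triangleq(T-t)(\bar x,\bar u)$ and $\xi\triangleq T\bar x$, and choose $r$ to make this pair a trajectory. Take $f_\alpha=0$, and the other entries of $f$ so large that all slacks of the pair are positive on $[0,T)$. Use the cost $c^{\mathrm T}x(T)+\frac12\|u-\hat u\|^2$.

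Every feasible trajectory has $c^{\mathrm T}x=\bar\mu^{\mathrm T}w\ge0$, so $(\hat x,\hat u)$ is the only optimal one. By convexity, a solution of (2) is optimal. It would therefore have $\mu=0$ almost everywhere, $\lambda(t)=e^{A^{\mathrm T}(T-t)}c$ and $B^{\mathrm T}\lambda\equiv0$. This is a contradiction. ∎

## 4. Preliminaries

### 4.1 Faces and averages

For $w\in K$, let $\Phi(w)$ be the smallest face of $K$ containing $w$. Then $w\in\operatorname{ri}\Phi(w)$, and $\Phi(w+w')$ is the smallest face containing both $w$ and $w'$. Distinct nested faces have distinct dimensions. Hence every intersection of faces equals a finite subintersection.

**Lemma 4.1.** *Let $w$ be an integrable $K$-valued function on an interval, and let $\varphi$ be positive, bounded and measurable there. Then $\Phi(\int\varphi w)$ is the smallest face containing $w(t)$ for almost all $t$.*

*Proof.* That smallest face is a closed convex cone, so it contains $\int\varphi w$. If the integral were on its relative boundary, a proper supporting functional would vanish at the integral. It would then vanish at almost every $w(t)$, giving a smaller face. ∎

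Fix a smooth even $\varphi\ge0$ of integral one that is positive exactly on $(-1,1)$, and let $\varphi_\varepsilon(t)\triangleq\varphi(t/\varepsilon)/\varepsilon$. Since the data are constant, convolution with $\varphi_\varepsilon$ turns a feasible trajectory into a smooth feasible trajectory on a slightly shorter interval.

### 4.2 Two facts on linear systems

**Lemma 4.2.** *Let $\mathcal N\subseteq\mathbb R^\ell$ be a subspace. Let $\mathcal W$ be the affine hull of the values $(x(t),u(t))$ of all smooth trajectories, on nondegenerate intervals, whose slack lies in $\mathcal N$. If $\mathcal W\neq\emptyset$, then*
$$\mathcal W=\{(x,Lx+l+z):x\in\mathcal W_0,\ z\in\mathcal U\}\tag{3}$$
*for an affine set $\mathcal W_0$, a subspace $\mathcal U$, a matrix $L$ and a vector $l$. The trajectories with slack in $\mathcal N$ are exactly those generated by a state in $\mathcal W_0$ and a control $u=Lx+l+z$, with $z$ integrable and $\mathcal U$-valued. A smooth one on a compact interval extends smoothly to $\mathbb R$ with slack in $\mathcal N$.*

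*Proof.* Every affine set has the form (3), with $\mathcal W_0$ its projection onto the state space. The conditions
$$Ax+Bu+r\in\mathcal W_0-\mathcal W_0,\qquad Cx+Du+f\in\mathcal N$$
are affine and hold at the points generating $\mathcal W$. They therefore hold on $\mathcal W$, so the trajectories described stay in $\mathcal W$ and have slack in $\mathcal N$. Conversely, mollification shows that a trajectory with slack in $\mathcal N$ lies in $\mathcal W$ almost everywhere. For the last claim, extend $z$ smoothly. ∎

Distributions supported in $[0,T]$ act on $C^\infty[0,T]$. We write $\langle\cdot,\cdot\rangle$ for this pairing.

**Lemma 4.3.** *Consider $\dot z=\mathcal Az+\mathcal Be$, $o=\mathcal Cz+\mathcal De$, with $z\in\mathbb R^d$. Let $\Lambda$ be a linear functional on the smooth solutions $(z,e)$ on $[0,T]$ that is bounded in the supremum norm and vanishes whenever $o\equiv0$. Then $\Lambda(z,e)=\langle\nu,o\rangle$ for a distribution $\nu$ of order at most $d$ supported in $[0,T]$.*

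*Proof.* Let $V_0\triangleq\mathbb R^d$, let
$$W_j\triangleq\{(z,e):\mathcal Az+\mathcal Be\in V_j,\ \mathcal Cz+\mathcal De=0\},$$
and let $V_{j+1}$ be the projection of $W_j$ onto $\mathbb R^d$. The $V_j$ decrease, so $V_{d+1}=V_d$.

The distance from $(z(t),e(t))$ to $W_j$ is at most a constant times $|o(t)|+\operatorname{dist}(\dot z(t),V_j)$. Since $(\dot z,\dot e)$ is again a solution, induction bounds this distance by a constant times $\sum_{i\le j}|o^{(i)}(t)|$.

Write $W_d=\{(z,Lz+e'):z\in V_d,\ e'\in\mathcal U\}$. Let $z_1$ be the orthogonal projection of $z$ onto $V_d$, and $e_1$ that of $e-Lz_1$ onto $\mathcal U$. This defines a linear projection onto $W_d$, so $(z,e)-(z_1,Lz_1+e_1)$ is uniformly $O(\|o\|_{C^d})$. Projecting the differential equation gives
$$\dot z_1=(\mathcal A+\mathcal BL)z_1+\mathcal Be_1+O(\|o\|_{C^d}).$$
Let $z_2$ solve this equation without its last term, with $z_2(0)=z_1(0)$. Then $(z_2,Lz_2+e_1)$ is a smooth solution with zero output. By Gronwall's inequality it differs from $(z,e)$ by $O(\|o\|_{C^d})$. Thus $\Lambda(z,e)=O(\|o\|_{C^d})$, and the Hahn–Banach theorem gives $\nu$. ∎

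## 5. Strict feasibility

For $T>0$, let $F(T)$ be the smallest face of $K$ that contains, almost everywhere, the slack of every feasible trajectory on $[0,T]$. Put $F(T)\triangleq\emptyset$ if there is no such trajectory. When $K=\mathbb R^\ell_+$, this face records the constraints that are identically active on all feasible trajectories.

A longer interval is covered by translates of a shorter one, so $F(T')\subseteq F(T)$ for $T'>T$. By counting dimensions, $F$ is locally constant except at no more than $\ell+1$ horizons.

### 5.1 A single face suffices

**Theorem 5.1.** *Suppose that $F(T')=F(T)\neq\emptyset$ for some $T'>T$. Then some smooth trajectory on $[0,T]$ satisfies $w(t)\in\operatorname{ri}F(T)$ for all $t\in[0,T]$.*

*Proof.* Write $\zeta=(x,u)$. Call a smooth feasible trajectory *tame* if $\Phi(w(t'))\supseteq\Phi(w(t))$ for every $t$ and all $t'$ sufficiently near $t$. Call a time *steady* if $\Phi(w(\cdot))$ is constant on a relative neighbourhood of it. The steady times of a tame trajectory form an open dense set, because in any open subinterval a time maximizing $\dim\Phi(w(t))$ is steady.

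Let $\mathcal T$ be the set of tame trajectories on $[0,T]$ for which $0$ and $T$ are steady. A convex combination of members of $\mathcal T$ with positive weights belongs to $\mathcal T$. Its face at each time is the smallest face containing theirs. Hence, if $\mathcal T\neq\emptyset$, there is for each $t$ a largest face $F_t$ among the $\Phi(w(t))$ with $\zeta\in\mathcal T$. Clearly $F_t\subseteq F(T)$.

*Step 1: $\mathcal T\ne\emptyset$, and any face containing all the $F_t$ contains $F(T')$.* Take a feasible $\zeta$ on $[0,T']$. Let $0<\delta<(T'-T)/2$, and put $\zeta^\delta\triangleq\varphi_\delta*\zeta$ on $I\triangleq(\delta,T'-\delta)$.

By Lemma 4.1, $\Phi(w^\delta(t))$ is the smallest face containing $w$ almost everywhere on $(t-\delta,t+\delta)$. Increasing chains of faces stabilize, so a compact part of this window already gives the same face. Therefore $\zeta^\delta$ is tame.

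For each $t\in I$, the numbers $a$ with $t\in[a,a+T]\subseteq I$ include an open interval. We can thus choose $a$ with both $a$ and $a+T$ steady. Then $\zeta^\delta(a+\cdot)\in\mathcal T$. A face containing all the $F_t$ consequently contains every $w^\delta(t)$, and hence $w$ almost everywhere on $[0,T']$.

*Step 2: $F_t$ does not depend on $t$.* Choose $\zeta^\circ\in\mathcal T$ attaining both $F_0$ and $F_T$. Choose $\bar s\in(0,T)$ such that $w^\circ\in\operatorname{ri}F_0$ on $[0,\bar s]$ and $w^\circ\in\operatorname{ri}F_T$ on $[T-\bar s,T]$.

Let $\zeta\in\mathcal T$. Its slack lies in $F_0$ near $t=0$. By Lemma 4.2 it extends smoothly to negative times with slack in $\operatorname{span}F_0$, although the extension need not be feasible. Let $s\in(0,\bar s)$ be such that $T-s$ is steady for $\zeta$, and consider
$$(1-\varepsilon)\zeta^\circ+\varepsilon\zeta(\cdot-s)\quad\text{on }[0,T].$$
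For some $s'\in(s,\bar s)$, the shifted slack lies in $\operatorname{span}F_0$ on $[0,s']$. By compactness, the combination has slack in $\operatorname{ri}F_0$ there when $\varepsilon>0$ is small. On $[s,T]$ it combines two tame trajectories, and $T$ is steady for both. It therefore belongs to $\mathcal T$, which gives
$$F_{t+s}\supseteq\Phi(w(t))\qquad(0\le t\le T-s).\tag{4}$$

Now let $0\le t<t'\le T$ with $t'-t<\bar s$, and let $\zeta$ attain $F_t$. The admissible shifts $s$ are dense in $(0,\bar s)$. By tameness we can choose one with $t'-s$ slightly larger than $t$ and $\Phi(w(t'-s))\supseteq F_t$. Then (4) gives $F_{t'}\supseteq F_t$. Shifting to the left gives the opposite inclusion. Since $\bar s$ is fixed, $F_t$ is constant.

*Step 3.* By Steps 1 and 2, $F_t=F(T)$ for every $t$. For each $t$, some member of $\mathcal T$ has slack in $\operatorname{ri}F(T)$ at $t$, and by tameness near $t$. Cover $[0,T]$ by finitely many such neighbourhoods and average the corresponding trajectories. ∎

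### 5.2 The reduced problem

Let $F=F(T)\neq\emptyset$, and apply Lemma 4.2 with $\mathcal N=\operatorname{span}F$. Take coordinates on $\mathcal W_0$ as the new state, coordinates of $z\in\mathcal U$ as the new control, and $F\subseteq\operatorname{span}F$ as the new cone. We call the result the *reduced problem*, and fix one such problem for each face.

The reduced problem has the form (1), up to an additive constant in the cost. It has the same feasible trajectories on $[0,T]$ as the original problem, and none of its dimensions is larger. The properties $\xi\in\operatorname{ri}X$, $c\in\operatorname{ri}Y(\xi)$ and $\partial_\xi v\neq\emptyset$ are unchanged by the reduction. If $K$ is an orthant, so is the new cone. If $F=K$, no reduction is needed.

Under the hypothesis of Theorem 5.1, the reduced problem has a smooth trajectory $\zeta^\circ$ with
$$w^\circ(t)\in\operatorname{int}K\quad\text{for all }t\in[0,T].\tag{5}$$

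**Corollary 5.2.** *Under the hypothesis of Theorem 5.1, every $\xi\in\operatorname{ri}X$ has a smooth feasible control. In particular, (C) holds there.*

*Proof.* Work in the reduced problem. Write $\xi=(1-\rho)\xi'+\rho x^\circ(0)$ with $\xi'\in X$ and $0<\rho<1$, and let $(x,u)$ be feasible from $\xi'$. Let $\tau$ be the increasing affine map of $[0,T]$ onto $[\varepsilon,T-\varepsilon]$.

The smooth controls $(\varphi_\varepsilon*u)\circ\tau$ converge to $u$ in $L^1$, so their states from $\xi'$ converge uniformly to $x$. Their slacks differ from the $K$-valued functions $(\varphi_\varepsilon*w)\circ\tau$ by $o(1)$, uniformly. For small $\varepsilon$, combining with $\zeta^\circ$ in the proportions $1-\rho$ and $\rho$ gives a feasible trajectory from $\xi$. ∎

### 5.3 The dual system and regular horizons

The *dual system* of the reduced problem has state $\lambda$, control $(\eta,\mu)$ and equations
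$$\dot\lambda=-A^{\mathrm T}\lambda-M^{\mathrm T}\eta-p+C^{\mathrm T}\mu,\tag{6}$$
$$\sigma\triangleq B^{\mathrm T}\lambda+N^{\mathrm T}\eta+q-D^{\mathrm T}\mu=0,\qquad\mu\in K^*.\tag{7}$$
This is again a system of the kind introduced in Section 3, with slack $(\sigma,\mu)$ and cone $\{0\}\times K^*$. Write its face as $\{0\}\times G(\cdot)$.

Call $T$ *regular* if $F(\cdot)$ is constant near $T$ and, when $F(T)\ne\emptyset$, the function $G(\cdot)$ of the corresponding reduced problem is constant near $T$. There are at most $\ell+1$ reduced problems, and each contributes at most $\ell+1$ exceptions. Hence **at most $(\ell+1)(\ell+2)$ horizons are not regular**. They do not depend on $\xi$, $c$ or $S$.

## 6. Optimality in terms of a generalized DAVI

In this section and the next, $T$ is regular, $F(T)\neq\emptyset$, and (1) denotes the reduced problem. Put $G\triangleq G(T)$. If $G\ne\emptyset$, let $\Pi$ be the orthogonal projection onto $\operatorname{span}G$. Every feasible trajectory stays in the closed convex set
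$$Z\triangleq\{x:\varrho^{\mathrm T}(Cx+f)\ge0\ \text{for all }\varrho\in K^*\text{ with }D^{\mathrm T}\varrho=0\}.$$

A *multiplier* consists of a function $\lambda$ of bounded variation, a function $\eta\in L^2$ and a finite $K^*$-valued measure $\mu$ on $[0,T]$ that satisfy (6) and (7) as equations between measures on $[0,T]$. Its end values are $\lambda_0\triangleq\lambda(0-)$ and $\lambda_T\triangleq\lambda(T+)$. Its value is
$$\Psi\triangleq\int_0^T\Big(r^{\mathrm T}\lambda-\tfrac12|\eta|^2\Big)dt-\int_{[0,T]}f^{\mathrm T}d\mu.$$

Let $\chi$ be the indicator function of $[0,T]$. An *impulsive trajectory* from $a\in Z$ to $b\in Z$ is a pair $(x,u)$ of distributions supported in $[0,T]$ such that
$$\dot x=Ax+Bu+r\chi+a\delta_0-b\delta_T,\tag{8}$$
the output $y=Mx+Nu$ is in $L^2$, and the slack $w=Cx+Du+f\chi$ satisfies
$$\langle w,\psi\rangle\ge0\quad\text{for every smooth }\psi:[0,T]\to G.\tag{9}$$
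Its cost is $J\triangleq\langle p^{\mathrm T}x+q^{\mathrm T}u,1\rangle+\frac12\|y\|^2$. Every feasible trajectory of finite cost is an impulsive trajectory.

If $K$ is an orthant and $G\neq\emptyset$, then $G=\{\mu\ge0:\mu_i=0\text{ for }i\notin\beta\}$ for an index set $\beta$. Condition (9) then says that $w_i$ is a nonnegative measure for $i\in\beta$. The other constraints, whose multipliers vanish on all dual feasible trajectories, are retained only through $a,b\in Z$. Example 9.4 shows that this is unavoidable.

For an impulsive trajectory and a multiplier, define the *gap*
$$\Gamma\triangleq J-\big(\Psi+\lambda_0^{\mathrm T}a-\lambda_T^{\mathrm T}b\big).$$
If either of the two is smooth, integrating the derivative of $\lambda^{\mathrm T}x$ gives
$$\Gamma=\tfrac12\|y-\eta\|^2+\langle w,\mu\rangle+\langle u,\sigma\rangle.\tag{10}$$
This identity uses only the two differential equations, and its last term vanishes under (7).

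For an ordinary feasible trajectory of finite cost, decompose $d\mu=\mu_a\,dt+d\mu_s$ into absolutely continuous and singular parts. Then $D^{\mathrm T}\mu_s=0$ by (7), and the product rule gives
$$\Gamma=\tfrac12\|y-\eta\|^2+\int w^{\mathrm T}\mu_a\,dt+\int(Cx+f)^{\mathrm T}d\mu_s.$$
All three terms are nonnegative. So $\Gamma=0$ means that $\eta=y$ and that the usual complementarity holds, which is the normal Pontryagin principle with a measure multiplier. Accordingly, a *generalized solution of the DAVI* is an impulsive trajectory together with a multiplier such that $\Gamma=0$.

The first theorem treats all boundary conditions at once. Its proof is given in Section 7. The second theorem applies it to problem (1).

**Theorem 6.1.** *Consider the reduced problem, with constant data and a regular horizon, and suppose that $\Theta$ is nowhere $-\infty$. Then $G\neq\emptyset$ and the following statements hold.*

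**(I: Dual attainment)** *For every $(\lambda_0,\lambda_T)$, the supremum of $\Psi$ over multipliers with these end values equals*
$$\kappa(\lambda_0,\lambda_T)\triangleq\inf_{a,b}\big\{\Theta(a,b)-\lambda_0^{\mathrm T}a+\lambda_T^{\mathrm T}b\big\}.$$
*It is attained whenever it is finite.*

**(II: Primal attainment)** *For every $(a,b)$, the infimum of $J$ over impulsive trajectories from $a$ to $b$ equals $\operatorname{cl}\Theta(a,b)$. Whenever it is finite, it is attained by a control of order at most $n+1$. In that case, any sequence of feasible trajectories with end states tending to $(a,b)$ and costs tending to $\operatorname{cl}\Theta(a,b)$ has a subsequence along which $y^k\to y$ in $L^2$ and $\Pi w^k\to\Pi w$ weakly as measures, for some such minimizer.*

**(III: Solvability of the DAVI)** *A generalized solution with boundary values $(a,b,\lambda_0,\lambda_T)$ exists if and only if*
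$$(\lambda_0,-\lambda_T)\in\partial(\operatorname{cl}\Theta)(a,b).$$

**(IV: Complementarity)** *Every generalized solution has $\eta=y$. If $K$ is an orthant, then on $(0,T)$ the measures $w_i$ and $\mu_i$ are mutually singular for $i\in\beta$, and $\mu_i=0$ for $i\notin\beta$.*

**Theorem 6.2.** *Consider the reduced problem, with constant data and a regular horizon.*

**(I: Exact multiplier rule)** *Let $(x,u)$ be an optimal trajectory of (1) of finite cost. It has a multiplier with $\Gamma=0$, initial value $\lambda_0$ and terminal value $c+Sx(T)$ if and only if $\lambda_0\in\partial_\xi v(\xi,c)$. In particular, such a multiplier exists if $\xi\in\operatorname{ri}X$.*

**(II: Frank–Wolfe theorem)** *Let $\xi\in\operatorname{ri}X$ and $c\in\operatorname{ri}Y(\xi)$. Then the DAVI has a generalized solution with $a=\xi$ and $\lambda_T=c+Sb$. It minimizes $J+g(b)$ over the impulsive trajectories from $\xi$, and the minimum is $v(\xi,c)$. If $S$ is positive definite, the condition on $c$ holds whenever $v(\xi,c)$ is finite.*

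*Proof.* (I) Let $\lambda_0\in\partial_\xi v(\xi,c)$. Then
$$\Theta(a',b')+g(b')\ge v(\xi,c)+\lambda_0^{\mathrm T}(a'-\xi)\quad\text{for all }(a',b'),\tag{11}$$
with equality at $(\xi,x(T))$. So $\Theta$ is nowhere $-\infty$. Since $g$ is differentiable, $(\lambda_0,-c-Sx(T))$ is a subgradient of $\Theta$ at that point. Theorem 6.1(I) now gives a multiplier with $\Gamma=0$.

Conversely, suppose such a multiplier exists. Its gap with every other feasible trajectory is nonnegative. Together with the convexity of $g$, this gives (11).

Finally, a convex function that is finite at a relative interior point of its domain is proper and has a subgradient there [15, Theorems 7.2 and 23.4].

(II) If $\Theta$ took the value $-\infty$, it would do so throughout $\operatorname{ri}\operatorname{dom}\Theta$. The projection of this set is $\operatorname{ri}X$, so $v(\xi,c)$ would be $-\infty$. Hence Theorem 6.1 applies.

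Choose $\lambda_0\in\partial_\xi v(\xi,c)$. Then (11) holds, and it persists with $\operatorname{cl}\Theta$ in place of $\Theta$. Let $h(b)\triangleq\Theta(\xi,b)+\frac12b^{\mathrm T}Sb$, so that $v(\xi,c)=-h^*(-c)$. Since $-c\in\operatorname{ri}\operatorname{dom}h^*$, there is a $b\in\partial h^*(-c)$. It satisfies
$$\operatorname{cl}\Theta(\xi,b)+g(b)\le\operatorname{cl}h(b)+c^{\mathrm T}b=v(\xi,c).$$
Thus the closed version of (11) is an equality at $(\xi,b)$, and $(\lambda_0,-c-Sb)\in\partial(\operatorname{cl}\Theta)(\xi,b)$. Theorem 6.1(III) gives the solution. Its cost and minimality follow from Theorem 6.1(I), (II) and (11).

If $S$ is positive definite and $v(\xi,c)$ is finite, then $\Theta(\xi,\cdot)$ has an affine minorant. Hence $Y(\xi)=\mathbb R^n$. ∎

## 7. Proof of Theorem 6.1

### 7.1 Construction of multipliers

**Proposition 7.1.** *If $\kappa=\kappa(\lambda_0,\lambda_T)$ is finite, there is a multiplier with these end values and $\Psi\ge\kappa$.*

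*Proof.* On smooth feasible trajectories, $J-\lambda_0^{\mathrm T}x(0)+\lambda_T^{\mathrm T}x(T)\ge\kappa$. By (5), one such trajectory has its slack in the interior of the cone of continuous $K$-valued functions. A convex program with a finite value and such an interior point has a Lagrange multiplier in the dual cone [12, Section 8.6]. So there is a $K^*$-valued measure $\mu$ with
$$\mathcal L\triangleq J-\lambda_0^{\mathrm T}x(0)+\lambda_T^{\mathrm T}x(T)-\int w^{\mathrm T}d\mu\ \ge\ \kappa$$
on all smooth trajectories, feasible or not.

Let $\kappa'\ge\kappa$ be the infimum of $\mathcal L$. Since $\mathcal L$ is $\frac12\|y\|^2$ plus an affine functional, the parallelogram law shows that the outputs of a minimizing sequence converge in $L^2$, say to $\eta$. Add a multiple of a fixed variation to this sequence, pass to the limit, and let the multiple tend to zero from either side. This shows that the affine functional $\mathcal L-\frac12\|y-\eta\|^2$ has zero linear part. It is therefore identically $\kappa'$.

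Solve (6) backwards from $\lambda(T+)=\lambda_T$ with these $\eta$ and $\mu$. By (10),
$$\kappa'=\Psi+(\lambda(0-)-\lambda_0)^{\mathrm T}x(0)+\langle u,\sigma\rangle$$
for every $x(0)$ and every smooth $u$. Hence $\sigma=0$, $\lambda(0-)=\lambda_0$ and $\Psi=\kappa'$. ∎

### 7.2 Weak duality when both sides are impulsive

The slack and the multiplier may both be singular measures, so their product is undefined. We approximate the multiplier by smooth solutions of the dual system.

**Proposition 7.2.** *If a multiplier exists, then $G\neq\emptyset$. Every multiplier and every impulsive trajectory satisfy $\Gamma\ge\frac12\|y-\eta\|^2$.*

*Proof.* The atoms $\mu(\{0\})$ and $\mu(\{T\})$ lie in $K^*$. By (7) they are annihilated by $D^{\mathrm T}$. Delete them, and replace the end values by $\lambda(0+)$ and $\lambda(T-)$. This gives another multiplier and lowers $\Gamma$ by
$$\mu(\{0\})^{\mathrm T}(Ca+f)+\mu(\{T\})^{\mathrm T}(Cb+f)\ge0.$$
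So we may assume there are no atoms at the ends.

Convolution with $\varphi_\varepsilon$ gives a smooth solution $(\lambda^\varepsilon,\eta^\varepsilon,\mu^\varepsilon)$ of (6) and (7) on $[\varepsilon,T-\varepsilon]$. For small $\varepsilon$, regularity gives $\mu^\varepsilon(t)\in G(T-2\varepsilon)=G$. In particular $G\ne\emptyset$. Theorem 5.1, applied to the dual system, provides a smooth solution $d^\circ=(\lambda^\circ,\eta^\circ,\mu^\circ)$ on $[0,T]$ with
$$\mu^\circ(t)\in\operatorname{ri}G\quad\text{for all }t\in[0,T].\tag{12}$$

We now stretch the mollified solution to $[0,T]$. Apply Lemma 4.2 to the dual system with $\mathcal N=\{0\}\times\operatorname{span}G$, and write $(\eta^\varepsilon,\mu^\varepsilon)=L\lambda^\varepsilon+l+z^\varepsilon$. In these variables (6) reads $\dot\lambda=A_1\lambda+r_1+B_1z$, with coefficients independent of $\varepsilon$. Put
$$\theta\triangleq1-2\varepsilon/T,\qquad\tau(t)\triangleq\varepsilon+\theta t.$$
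Let $\tilde d=(\tilde\lambda,\tilde\eta,\tilde\mu)$ be generated by $z=\theta\,z^\varepsilon\circ\tau$ and $\tilde\lambda(0)=\lambda^\varepsilon(\varepsilon)$. By Lemma 4.2, it has $\sigma=0$ and $\tilde\mu\in\operatorname{span}G$.

The difference $e\triangleq\tilde\lambda-\lambda^\varepsilon\circ\tau$ satisfies
$$\dot e=A_1e+(1-\theta)(A_1\lambda^\varepsilon\circ\tau+r_1),\qquad e(0)=0.$$
The possibly large term $z^\varepsilon$ has cancelled, and $\lambda^\varepsilon$ is bounded independently of $\varepsilon$. Therefore, uniformly on $[0,T]$,
$$\tilde\lambda=\lambda^\varepsilon\circ\tau+O(\varepsilon),\qquad(\tilde\eta,\tilde\mu)=\theta(\eta^\varepsilon,\mu^\varepsilon)\circ\tau+O(\varepsilon).$$

Let $\hat d\triangleq(1-\sqrt\varepsilon)\tilde d+\sqrt\varepsilon\,d^\circ$. The error in $\tilde\mu$ lies in $\operatorname{span}G$, so (12) gives, for small $\varepsilon$,
$$\hat\mu-(1-\sqrt\varepsilon)\,\theta\,\mu^\varepsilon\circ\tau\in G\quad\text{on }[0,T].\tag{13}$$
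In particular $\hat\mu$ is $G$-valued, and $\langle w,\hat\mu\rangle\ge0$ by (9).

As $\varepsilon\downarrow0$, we have $\hat\eta\to\eta$ in $L^2$ and $\hat\lambda\to\lambda$ in $L^1$. The end values of $\hat\lambda$ tend to $\lambda(0+)$ and $\lambda(T-)$, and $\int\hat\mu\,dt\to\mu((0,T))$. Applying (10) to $\hat d$ and passing to the limit gives
$$\Gamma=\tfrac12\|y-\eta\|^2+\lim_{\varepsilon\downarrow0}\langle w,\hat\mu\rangle.\tag{14}$$
The last term is nonnegative. ∎

### 7.3 Construction of impulsive trajectories

**Proposition 7.3.** *Suppose $G\neq\emptyset$. Let $(x^k,u^k)$ be feasible trajectories whose end states tend to $(a,b)$ and whose costs $J$ tend to a finite number $\bar J$. Then there is an impulsive trajectory from $a$ to $b$ with $J\le\bar J$ and with a control of order at most $n+1$. Along a subsequence, $y^k\to y$ weakly in $L^2$ and $\Pi w^k\to\Pi w$ weakly as measures. If $J=\bar J$, the outputs converge strongly.*

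*Proof.* Take $d^\circ$ as in (12). By compactness there is a $\rho>0$ such that $\mu^\circ(t)+\rho e\in G$ for all $t$ and all unit vectors $e\in\operatorname{span}G$. Hence
$$\mu^\circ(t)^{\mathrm T}w\ge\rho|\Pi w|\quad\text{for all }w\in K.$$
Identity (10) with $d^\circ$ now bounds $y^k$ in $L^2$ and $\Pi w^k$ in $L^1$. The linear costs $s^k\triangleq\int(p^{\mathrm T}x^k+q^{\mathrm T}u^k)$ are then bounded too. Pass to a subsequence along which these three quantities have weak limits $\bar y$, $\omega$ and $\bar s$.

The controls $u^k$ need not converge, so we construct a control that realizes these limits. Consider the test system with state $(\lambda,\alpha)\in\mathbb R^{n+1}$, inputs $\eta$ and $\mu\in\operatorname{span}G$, and output $o$:
$$\dot\alpha=0,\qquad\dot\lambda=-A^{\mathrm T}\lambda-M^{\mathrm T}\eta-\alpha p+C^{\mathrm T}\mu,\qquad o=B^{\mathrm T}\lambda+N^{\mathrm T}\eta+\alpha q-D^{\mathrm T}\mu.$$
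For a smooth test solution and any solution of (8) with linear cost $s$, integration by parts gives
$$\langle u,o\rangle=\lambda(T)^{\mathrm T}b-\lambda(0)^{\mathrm T}a+\langle y,\eta\rangle+\alpha s-\langle\Pi w,\mu\rangle+\int_0^T(f^{\mathrm T}\mu-r^{\mathrm T}\lambda)\,dt.\tag{15}$$

Let $\Lambda$ be the right-hand side evaluated at $(a,b,\bar y,\bar s,\omega)$. It is bounded in the supremum norm of the test solution. Moreover $\Lambda=\lim_k\langle u^k,o\rangle$, so it vanishes when $o\equiv0$. By Lemma 4.3, $\Lambda=\langle u,o\rangle$ for a distribution $u$ of order at most $n+1$ supported in $[0,T]$.

For this $u$ and this $a$, there is a unique vector $b'$ for which (8), with $b'$ in place of $b$, has a solution $x$ supported in $[0,T]$. Compare (15) for this solution with the definition of $\Lambda$. Since $\lambda(T)$, $\alpha$, $\eta$ and $\mu$ can be chosen independently,
$$b'=b,\qquad y=\bar y,\qquad s=\bar s,\qquad\Pi w=\omega.$$
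Condition (9) passes to the limit, and $a,b\in Z$ because $Z$ is closed. Finally $J=\bar s+\frac12\|\bar y\|^2\le\bar J$. Equality forces $\|y^k\|\to\|\bar y\|$, and hence strong convergence. ∎

### 7.4 Completion of the proof

*Part (I).* By Proposition 7.2, every multiplier has $\Psi\le\kappa(\lambda_0,\lambda_T)$. Proposition 7.1 gives attainment. The function $\Theta$ is proper and convex, so it has an affine minorant. Thus a multiplier exists and $G\neq\emptyset$.

*Part (II).* By (I) and Proposition 7.2, every impulsive trajectory from $a$ to $b$ satisfies
$$J\ge\sup_{\lambda_0,\lambda_T}\big\{\kappa(\lambda_0,\lambda_T)+\lambda_0^{\mathrm T}a-\lambda_T^{\mathrm T}b\big\}=\operatorname{cl}\Theta(a,b).$$
The equality is the biconjugation theorem [15, Theorem 12.2]. Proposition 7.3 with $\bar J=\operatorname{cl}\Theta(a,b)$ gives the remaining claims.

*Part (III).* By (I) and (II), a pair with $\Gamma=0$ and the given boundary values exists exactly when
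$$\operatorname{cl}\Theta(a,b)=\kappa(\lambda_0,\lambda_T)+\lambda_0^{\mathrm T}a-\lambda_T^{\mathrm T}b.$$
This is Fenchel's equality, which is equivalent to the stated inclusion.

*Part (IV).* If $\Gamma=0$, then (14) gives $\eta=y$ and $\langle w,\hat\mu\rangle\to0$. Let $K$ be an orthant. Since $\mu^\varepsilon\in G$, we have $\mu_i=0$ on $(0,T)$ for $i\notin\beta$. For $i\in\beta$, (13) gives $\int\mu_i^\varepsilon\circ\tau\,dw_i\to0$.

Fix $t\in(0,T)$ and put $\rho\triangleq\min(t,T-t)/T$. Then $|\tau(t)-t|=(1-2\rho)\varepsilon$, so
$$\mu_i^\varepsilon(\tau(t))\ge\Big(\min_{|s|\le1-\rho}\varphi(s)\Big)\frac{\mu_i([t-\rho\varepsilon,t+\rho\varepsilon])}{\varepsilon}.$$
By Fatou's lemma, the lower symmetric derivative of $\mu_i$ is zero $w_i$-almost everywhere on $(0,T)$. By the differentiation theorem for measures, it is positive, possibly infinite, $\mu_i$-almost everywhere. The two measures are therefore mutually singular. ∎

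## 8. The singular regulator

The classical regulator has $p=0$, $q=0$ and $g=0$. The point $c=0$ may lie on the boundary of $Y(\xi)$, so Theorem 6.2(II) need not apply. For polyhedral constraints a direct argument covers this case. It needs no reduction and has no exceptional horizons.

In this section $K=\mathbb R_+^\ell$, the cost is $\frac12\|y\|^2$, and $0<T\le\infty$. Ordinary controls are integrable on bounded intervals. We write $v(\xi)$ for the value. Define
$$H_w(s)\triangleq D+C(sI-A)^{-1}B,\qquad H_y(s)\triangleq N+M(sI-A)^{-1}B.$$
Order the field $\mathbb R(s)$ by the sign for large real $s$. Let $\gamma$ be the set of indices $i$ for which some $d\in\mathbb R(s)^m$ satisfies
$$H_yd=0,\qquad H_wd\ge0,\qquad(H_wd)_i>0,$$
and let $\bar\gamma$ be its complement. Condition (D) implies $\gamma=\emptyset$, as one sees from the leading coefficient of $d$.

Let $\mathcal D_+$ be the space of distributions on $(-\infty,T)$ supported in $[0,T)$. Rational functions act on it continuously, by convolution with their inverse Laplace transforms. A control $u\in\mathcal D_+$ gives
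$$w=w^0+H_wu,\qquad y=y^0+H_yu,$$
where $w^0$ and $y^0$ belong to the trajectory from $\xi$ with zero control, extended by zero to $t<0$.

**Theorem 8.1.** *Consider the regulator with constant data, polyhedral constraints and $0<T\le\infty$. Let $\xi$ be an interior point of $X$. Among the $u\in\mathcal D_+$ with $y\in L^2(0,T)$ and $w_i\ge0$ for $i\in\bar\gamma$, the minimum of $\frac12\|y\|^2$ is attained and equals $v(\xi)$. The optimal output is unique, and it is the $L^2$ limit of the outputs of every minimizing sequence of ordinary feasible controls.*

*Proof.* Tucker's theorem [21] says that a subspace and its orthogonal complement contain nonnegative vectors whose sum is strictly positive. Its proof is algebraic and holds over any ordered field. Applied to $H_w(\ker H_y)$, it gives rational vectors $d,m,e$ with
$$H_yd=0,\quad(H_wd)_\gamma>0,\quad(H_wd)_{\bar\gamma}=0;\qquad m^{\mathrm T}H_w=e^{\mathrm T}H_y,\quad m_{\bar\gamma}>0,\quad m_\gamma=0.$$

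We may arrange that the positive entries also have positive inverse transforms for all $t>0$. First multiply $d,m,e$ by a power of $1/s$ to make them strictly proper. The inverse transform $k$ of a positive entry is then positive on some $(0,\delta]$ and grows at most exponentially. Next multiply by $1/(s-\omega)$, which replaces $k$ by
$$e^{\omega t}\int_0^te^{-\omega t'}k(t')\,dt'.$$
For large $\omega$ this is positive for all $t>0$. Indeed, the integral over $[0,\delta]$ is at least a positive constant times $e^{-\omega\delta/2}$, while the rest is $O(e^{-\omega\delta})$. From now on we identify these rational functions with their inverse transforms.

*Existence of a limit.* Take a minimizing sequence $u^k$. By the parallelogram law its outputs converge in $L^2$, say to $\bar y$. For $t<T$,
$$\sum_{i\in\bar\gamma}\int_0^tm_i(t-t')w_i^k(t')\,dt'=(m^{\mathrm T}*w^0)(t)+\big(e^{\mathrm T}*(y^k-y^0)\big)(t).$$
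The right-hand side is bounded in $k$, and the terms on the left are nonnegative. So $w^k_{\bar\gamma}$ is bounded in $L^1[0,t_1]$ for each $t_1<T$. Along a subsequence it converges in $\mathcal D_+$ to a nonnegative measure.

Let $H$ be obtained by stacking $(H_w)_{\bar\gamma\bullet}$ and $H_y$, and choose a rational matrix $H^-$ with $HH^-H=H$. We have shown that $Hu^k$ converges in $\mathcal D_+$, say to $z$. Since $HH^-Hu^k=Hu^k$, also $HH^-z=z$. The control $u\triangleq H^-z$ therefore has output $\bar y$, satisfies $w_{\bar\gamma}\ge0$, and has cost $v(\xi)$.

*No generalized control does better.* Let $u\in\mathcal D_+$ be admissible in the sense of the theorem. The set of states at which some control satisfies the constraints is a polyhedron containing $X$, so $\xi$ is interior to it. Interpolating admissible controls at the vertices of a small simplex around $\xi$ gives an affine feedback that is feasible near $\xi$. Running it backwards gives a smooth feasible trajectory on some $[-\delta,0]$ that ends at $\xi$.

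Join this trajectory to the one generated by $u$. The result solves $\dot x=Ax+Bu+r$ in distributions on $(-\delta,T)$. Convolve it with a smooth probability density compactly supported in $(\varepsilon,2\varepsilon)$. For small $\varepsilon$ this gives a smooth trajectory on $[0,T]$, or on $[0,\infty)$, with these properties:

- its initial state $\xi_\varepsilon$ tends to $\xi$;
- its cost is at most $\frac12\|y\|^2+O(\varepsilon)$;
- it satisfies the constraints in $\bar\gamma$ everywhere, and all constraints on $[0,\varepsilon]$.

Add to its control the locally finite sum $\sum_{j\ge0}k_j\,d(\cdot-j)$ with $k_j\ge0$. This changes neither the initial state nor the output, and decreases no slack. For $k_j$ large enough, the constraints in $\gamma$ hold on the part of $[j+\varepsilon,j+1+\varepsilon]$ within the horizon. The new trajectory is feasible, so
$$v(\xi_\varepsilon)\le\tfrac12\|y\|^2+O(\varepsilon).$$
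The nonnegative convex function $v$ is continuous at $\xi$. Hence $v(\xi)\le\frac12\|y\|^2$. Uniqueness of the optimal output follows from strict convexity in $y$. ∎

## 9. The exceptions are necessary

All four examples have constant data and polyhedral constraints.

**Example 9.1 (boundary terminal cost).** Let $\dot x_1=u\ge0$, $\dot x_2=x_1$, $\dot x_3=x_2$ and $\xi=0$. Take $J=0$ and $g(b)=b_2^2-2b_2+b_3$. Here $X=\mathbb R^3$, $F=G=\mathbb R_+$, and every horizon is regular.

The control equal to $2/\varepsilon^2$ on $[T-\varepsilon,T]$ and zero elsewhere has cost $-1+\varepsilon/3$, so the infimum is $-1$. An impulsive control is a nonnegative measure, and for such a measure $b_3=0$ forces $b_2=0$. The infimum is therefore not attained.

**Example 9.2 (boundary initial state).** Let $\ddot z=u\ge-1$, $z\le\frac12$, $T=1$ and $(z,\dot z)(0)=(0,1)$, with cost $\frac12\|u\|^2$. Here $F=K$ and $G=K^*$ for every horizon.

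The only feasible control is $u\equiv-1$, so (C) and (D) hold. From $(-\varepsilon^2/2,1)$ one may stop braking at time $1-\varepsilon$, which lowers the cost by $\varepsilon/2$. Thus $\partial_\xi v=\emptyset$, and by Theorem 6.2(I) no multiplier has zero gap and the required terminal value.

**Example 9.3 (exceptional horizon).** Let $T=1$ and
$$\dot x_1=-1,\quad\dot x_2=-2x_1,\quad\ddot z=u,\qquad0\le x_1\le1,\quad0\le x_2\le1,\quad|z|\le x_2.$$
Feasibility forces $x_1=1-t$ and $x_2=(1-t)^2$, and hence $\dot z(1)=0$. No constraint is identically active, so $F(1)=K$, yet no trajectory is strictly feasible. For $T>1$ we have $F(T)=\emptyset$.

The initial state $(x_1,x_2,z,\dot z)=(1,1,0,0)$ lies in $\operatorname{ri}X$. For the cost $\dot z(1)+\frac12\|u\|^2$, the control $u=0$ is optimal. If $\Gamma=0$, then (7) makes the costate of $\dot z$ vanish on $(0,1)$. That costate cannot jump, because $\dot z$ appears in no constraint. Its terminal value must be $1$, so the Pontryagin principle fails.

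**Example 9.4 (omitted constraints).** Let $\ddot z=u_1-u_2$, $u\ge0$ and $(z,\dot z)(0)=(1,0)$. Take the cost $\frac12\|z\|^2$, with $c=0$ and with $S=0$ or $S=I$. The infimum is zero.

Zero cost requires $u_1-u_2=-\delta_0'$ near $t=0$. Nonnegative distributions are measures, so this is impossible if the constraints are retained. In this example (7) gives $\mu_1=-\mu_2$, so $G=\{0\}$. Likewise $\gamma=\{1,2\}$.

## 10. Concluding remarks

For time-invariant problems, the interiority needed for duality follows from the structure of the problem, after one reduction of the primal constraints and one of the dual constraints. Outside finitely many horizons, solvability of the generalized DAVI is then equivalent to subdifferentiability of a finite-dimensional convex function. Theorem 8.1 extends the existence of distributional optimal controls from the unconstrained singular regulator to polyhedral constraints.

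These results do not contain those of [7], which allow time-varying $p,q,r$ and include convergence of a time-stepping scheme. We have not studied discretizations, and our proofs use time invariance essentially. We also give no procedure for finding the faces $F(T)$ and $G(T)$ or the exceptional horizons. Only for the regulator is the set of omitted constraints given by a finite algebraic test.
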